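# Fast Rates for Proportional Representation with Incomplete Votes

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider electing $k$ out of $m$ candidates by approval voting, when only randomly sampled voters can be consulted and each is asked about at most $t$ candidates. Our main result is a polynomial-time algorithm that, for $t\ge 4k$, finds a committee satisfying justified representation with probability $1-\delta$ after consulting $\widetilde O(\mathrm{poly}(k)+mk^2/t)$ voters. We also prove that $\Omega(mk^2/t)$ voters are necessary. This determines the leading term in the model of Halpern, Kehne, Procaccia, Tucker-Foltz and Wüthrich (2023), whose bound is $\widetilde O(mk^6/t)$. For complete ballots, we show that $O(k^3\log k\log(m/\delta))$ voters suffice, even for the stronger axiom EJR+, and that $\Omega(k^3\log m/\log^2k)$ are necessary. This closes a gap between $k^3$ and $k^4$. Our approach comes from bandit multiclass classification. A pilot phase, whose size depends only on $k$, produces an exploration distribution under which candidates can be evaluated with low variance.

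## 1 Introduction

In approval-based committee voting, each voter approves some of $m$ candidates and $k$ winners are to be chosen. The basic fairness requirement is *justified representation*, or JR (Aziz et al., 2017). It says that no $1/k$ fraction of the voters may agree on a candidate while approving none of the winners.

For example, a civic participation platform may wish to summarize thousands of submitted comments by $k$ of them. No participant will read every comment, so the platform shows each arriving participant $t$ comments and records which ones are approved. The summary must nevertheless be fair to the whole population, over all the comments.

Halpern et al. (2023) introduced this model. They showed that local search on the score of Proportional Approval Voting (PAV) finds a committee satisfying JR, and stronger axioms as well, from $\widetilde O(mk^6/t)$ voters when $t\ge 2k$. Kehne (2026) studied complete ballots, where $t=m$, and obtained an upper bound of $\widetilde O(k^4\log(m/\delta))$ and a lower bound of $\Omega(k^3)$. To our knowledge, the optimal rate was open in both settings.

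A simple calculation suggests an answer. A greedy rule can afford to elect any candidate whose unrepresented supporters exceed a $1/(k+1)$ fraction of the voters. It must not overlook one whose unrepresented supporters reach $1/k$. Telling these values apart takes about $k^3$ responses, and doing so for every candidate costs $\widetilde O(k^4+mk^3/t)$ voters. Since a single overlooked candidate violates JR, the term $mk^3/t$ looks unavoidable.

This calculation, however, treats the candidates as unrelated arms of a bandit. In fact they all draw their support from one electorate, which has room for only about $k$ disjoint groups of the critical size. We therefore ask:

1. *How many voters does JR require when votes are incomplete? Must every candidate be shown to about $k^3$ of them?*
2. *With complete ballots, is the exponent of $k$ equal to 3 or 4, and can the best exponent be attained in polynomial time?*

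We answer the second question in full, and the first whenever $m/t$ exceeds a fixed polynomial in $k$.

### 1.1 Summary of contributions

**(i) Incomplete votes.** For $t\ge4k$, we give a polynomial-time algorithm that finds a JR committee from $\widetilde O(k^7+mk^2/t)$ voters (Theorem 1). Every algorithm needs $\Omega(mk^2/t)$ voters (Theorem 2).

**(ii) Complete ballots.** A randomized version of PAV satisfies EJR+ from $O(k^3\log k\log(m/\delta))$ ballots, and a polynomial-time rule does so from $O(k^3\log(k/\delta)\log(m/\delta))$ ballots (Theorem 3). Even JR needs $\Omega(k^3\log m/\log^2k)$ ballots (Theorem 4).

Thus, when candidates are numerous, the average candidate must be shown to $\widetilde\Theta(k^2)$ voters. That is too few to estimate its support directly at the precision JR depends on.

The idea behind (i) is due to Erez, Cohen, Koren, Mansour and Moran (2024). For bandit classification with $K$ labels, they replaced the generic rate $K/\epsilon^2$ by $\mathrm{poly}(K)+1/\epsilon^2$. They spend a pilot sample on learning an exploration distribution whose estimators have low variance, and then apply Bernstein's inequality. We follow this plan with a distribution over committees, which requires a different construction. Their distribution minimizes a log-barrier, and the discrete form of its optimality condition is the starting point for (ii).

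The additive term $k^7$ is not optimized, and our bounds for incomplete votes match only when $m/t\ge k^5$. We also do not know whether the $k^2$ rate extends from JR to EJR+.

### 1.2 Additional related work

**Committee voting.** Local search for PAV is due to Aziz et al. (2018). Brill and Peters (2023) introduced EJR+ and the greedy rule that we randomize in Appendix C. Lindeboom et al. (2025) study the different goal of approximately maximizing voter coverage from incomplete or inaccurate ballots.

**Low-variance exploration.** Erez et al. (2026) reduced the additive term in bandit classification to nearly its optimal size. Comparing correlated arms on shared samples is a known way to speed up best-arm identification (Saad et al., 2023). Here the correlations are not assumed, and are instead created by the choice of committee. Our pilot phase also resembles the sample-and-prune method of Kumar et al. (2013).

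**Stability and generalization.** Section 4 uses the exponential mechanism (McSherry and Talwar, 2007) and the fact that differentially private algorithms generalize (Dwork et al., 2015; Bassily et al., 2016). The idea of charging each voter only for the winners it approves comes from private set cover (Gupta et al., 2010; see also Kaplan et al., 2021).

## 2 Problem Setup

**Incomplete votes.** There are $m$ candidates and $k$ seats, with $2\le k<m$. The electorate is an unknown distribution $\mathcal D$ over ballots $A$, which are sets of candidates. In each step:

1. the algorithm chooses a set $Q$ of at most $t$ candidates;
2. a fresh ballot $A\sim\mathcal D$ is drawn;
3. the algorithm observes $A\cap Q$.

The sample complexity is the maximum number of steps, that is, of voters consulted.

**Proportionality.** A set $W$ of at most $k$ candidates satisfies *EJR+* if
$$\Pr\big[c\in A,\ |A\cap W|<\ell\big]<\ell/k\qquad\text{for all }c\notin W\text{ and }\ell\in\{1,\dots,k\}.$$
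It satisfies *JR* if this holds for $\ell=1$. Adding candidates preserves both properties, so unused seats can be filled arbitrarily.

**Additional notation.** We measure voters in seats, using $\mu=k\mathcal D$. Let $V_c=\{A:c\in A\}$ be the supporters of $c$, and let $U(W)=\{A:A\cap W=\emptyset\}$ be the voters that $W$ leaves uncovered. Fix $\varepsilon=1/(4k)$. The *residual support* and the *gap* of $c$ are
$$r(c\mid W)=\mu\big(V_c\cap U(W)\big),\qquad g(c\mid W)=\max\{\varepsilon,\ 1-r(c\mid W)\}.$$
JR says that $r(c\mid W)<1$ for every $c$. As $W$ grows, $r$ can only decrease and $g$ can only increase.

We write $W+c$ for $W\cup\{c\}$, $H_n=\sum_{i=1}^n1/i$, and $\iota=\ln(m/\delta)$. The letter $C$ denotes absolute constants, and $\widetilde O$ hides powers of $\iota$.

## 3 Algorithm and Analysis

Algorithm 1 has the following guarantee.

**Theorem 1.** *Let $4k\le t\le m$ and $\delta\in(0,1)$. For every $\mathcal D$, Algorithm 1 returns a JR committee with probability at least $1-\delta$. It consults*
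$$\widetilde O\Big(k^7+\frac{mk^2}{t}\Big)$$
*voters and runs in time polynomial in $m$ and $\log(1/\delta)$.*

The second term is optimal up to logarithmic factors, as we prove in Appendix B.

**Theorem 2.** *Let $k\ge8$ and $m\ge2^{13}(k+1)$. An algorithm that returns a JR committee with probability at least $2/3$ for every $\mathcal D$ must consult $\Omega(mk^2/t)$ voters.*

> **Algorithm 1: Justified representation via low-variance exploration**
>
> Set $F=\emptyset$. Repeat for $4k+\lceil16\ln(2/\delta)\rceil$ rounds:
>
> - Set $F\leftarrow\mathrm{Sweep}(F,1)$. If $|F|=k$, return $F$.
> - **Phase 1.** Run Algorithm 2 to draw a committee $W\supseteq F$ and a set $Z$ of reference candidates. If it gives up, go to the next round.
> - **Phase 2.** Run $\mathrm{Audit}(W,Z)$ for at most $C\iota\,(k^3+(mk/t)\ln^3k)$ voters. If it clears every candidate, return $W$. If it flags a candidate $c$, set $F\leftarrow F+c$.
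>
> Return $F$.

The set $F$ holds permanent winners. Each had residual support at least $1-\varepsilon$ when elected, so it nearly pays for its own seat. The remaining seats are refilled in every round.

### 3.1 Overview of algorithmic ideas

**Spare seats as an exploration budget.** A completed audit either certifies $W$ or finds a new permanent winner, and the latter can happen at most $k$ times. It therefore suffices to audit with $\widetilde O(k)$ responses per candidate on average. A direct test of $c$ takes about $k/g(c\mid W)^2$ responses, which can be as large as $k^3$. We use the seats outside $F$ solely to lower this cost.

**Low-variance exploration distribution.** The difficult case arises when the winners nearly partition the electorate into groups worth one seat each. We then select slightly more than $k$ winners and unseat a few at random. The unseated ones become the references $Z$. This saves two factors of $k$:

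- A candidate $c$ is close to the threshold only if much of its support was covered by unseated winners. This has probability about $1/k$.
- In that event, the uncovered supporters of $c$ typically almost coincide with those of a single reference $z$. Comparing $c$ with $z$ on the same voters has about $k$ times less variance than measuring $c$ alone.

**Controlling the variance in a pilot phase.** The second saving fails if the voters covered by nobody approve many candidates with small gaps. To prevent this, we sample the provisional winners with probability proportional to their testing cost $1/g^2$. A voter who approves many costly candidates is then covered early. Winners with large gaps waste part of a seat, but the same weights make them rare.

### 3.2 Subroutines

**Sweep$(B,\theta)$**, for $\theta\in\{1/2,1\}$, passes once over the candidates in blocks of size $t-3k$. It shows $B$ and the current block to $Ck\iota$ fresh voters and estimates each $r(c\mid B)$. If some estimate is at least $5\theta/4$, it adds one such candidate to $B$ and repeats the block. Otherwise it moves to the next block.

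By Bernstein's inequality, the following hold with high probability. Every added candidate has residual support at least $\theta$ when added, and at the end every candidate has residual support at most $3\theta/2$. There are then at most $2k$ additions, and the sweep consults $O(k\iota(m/t+k))$ voters.

> **Algorithm 2: Drawing a committee and its references**
>
> Input: $F$, with $j=k-|F|\ge1$ spare seats.
>
> 1. Set $B_1=F$. At draw $s=1,2,\dots$, pick a candidate $c$ uniformly at random. Estimate $r(c\mid B_s)$ by $\hat r$ using $Ck^3\ln k$ fresh voters. Accept $c$ with probability $\varepsilon^2/\max\{\varepsilon,1-\hat r\}^2$. Set $B_{s+1}=B_s+c$ if $c$ is accepted, and $B_{s+1}=B_s$ otherwise. Stop at the $j$-th acceptance, or give up after $M=160k^3$ draws.
> 2. Let $c_1,\dots,c_j$ be the accepted candidates, with repetitions, and let $s_1<\dots<s_j$ be their draws. Choose $i^\star$ to maximize $s_i(j-i+1)$. Put $B=F\cup\{c_i:i<i^\star\}$ and $T=F\cup\{c_1,\dots,c_j\}$.
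> 3. Run $\mathrm{Sweep}(T,1/2)$, and let $e_1,\dots,e_X$ be the candidates it adds.
> 4. Remove $X$ uniformly random positions from the list $(c_{i^\star},\dots,c_j,e_1,\dots,e_X)$. Let $Z$ consist of the removed entries, and let $W$ consist of $B$ and the remaining entries.

By construction $|W|\le k$, and $|W\cup Z|\le3k$ if the sweep is correct.

**Audit$(W,Z)$** first computes, for each $z\in Z$, an estimate $\tilde r(z)$ of $r(z\mid W)$ with error at most $\varepsilon/8$. If some $\tilde r(z)\ge1-\varepsilon/2$, it flags $z$ and stops. Otherwise it adds to $Z$ a dummy reference that nobody approves, with $\tilde r=0$.

It then shows each voter $W\cup Z$ and as many undecided candidates as possible, up to $t-3k$. For each candidate $c$ and reference $z$, it averages
$$\xi_{c,z}(A)=k\,\mathbf 1\{A\in U(W)\}\big(\mathbf 1\{c\in A\}-\mathbf 1\{z\in A\}\big)$$
over the voters who were shown $c$. The mean of $\xi_{c,z}$ is $r(c\mid W)-r(z\mid W)$. Adding $\tilde r(z)$ therefore gives a confidence interval for $r(c\mid W)$, specified in Appendix A. The audit *clears* $c$ when one of its intervals lies in $(-\infty,1)$. It *flags* $c$ and stops when one lies in $[1-\varepsilon,\infty)$.

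An *error* is a wrong decision in a sweep, or a wrong estimate or interval in an audit. The algorithm halts if a sweep makes more than $2k$ additions or if $|F|>k$. Neither happens without an error.

### 3.3 Proof of Theorem 1

The three lemmas below are proved in Appendix A. The first bounds the length of an audit in terms of the *cost*
$$\kappa(c)=\frac1{g(c\mid W)}+\frac{\min_{z\in Z}r(c\mid W+z)}{g(c\mid W)^2},$$
where $Z$ includes the dummy.

**Lemma 1.** *Suppose that $|W\cup Z|\le3k$, not counting the dummy, and that $r(c\mid W)\le3/2$ for all $c$. Unless an error occurs, the audit either certifies that $W$ satisfies JR or flags some $c$ with $r(c\mid W)\ge1-\varepsilon$. It does so within $O\big(\iota(k^3+\frac kt\sum_c\kappa(c))\big)$ voters.*

For the other two lemmas, assume that the input of Algorithm 2 satisfies
$$\mu(U(F))\le j+\tfrac14,\qquad r(c\mid F)\le\tfrac32\ \text{ for all }c.\tag{1}$$
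Write
$$g_i=g(c_i\mid B_{s_i}),\qquad D=\sum_{i=1}^jg_i,\qquad N=j-i^\star+1,\qquad \tau=\varepsilon^2s_{i^\star}.$$
The next lemma says that the pilot wastes few seats, and that the voters left uncovered by $B$ contribute little to the testing costs.

**Lemma 2.** *Under (1), with probability at least $7/10$, Algorithm 2 does not give up and both of the following hold.*

*(a) $D^2\le C\tau N\ln^2k$.*

*(b) For every set of ballots $E\subseteq U(B)$,*
$$\frac1m\sum_c\frac{\mu(V_c\cap E)}{g(c\mid B)^2}\le\frac{C\mu(E)\ln k}{\tau}+10 .$$

Together with the random unseating, these bounds give the low-variance property.

**Lemma 3.** *Under (1), with probability at least $1/2$, either an error occurs or Algorithm 2 returns $(W,Z)$ with $\frac1m\sum_c\kappa(c)\le C\ln^3k$.*

**Proof of Theorem 1.** The sweeps and audits make $\mathrm{poly}(m,\iota)$ estimates in total. With large enough constants, a union bound shows that an error occurs with probability at most $\delta/2$.

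Suppose there has been no error. A candidate added to $F$ by a sweep has $r(c\mid F)\ge1$. A flagged candidate has $r(c\mid F)\ge r(c\mid W)\ge1-\varepsilon$. Hence
$$0\le\mu(U(F))\le k-(1-\varepsilon)|F|.$$
Since $k/(1-\varepsilon)<k+1$, this gives $|F|\le k$ and $\mu(U(F))\le k-|F|+1/4$. If $|F|=k$, every residual support is at most $1/4$, so $F$ satisfies JR. Otherwise (1) holds after the opening sweep of the round. By Lemma 1, any committee returned in Phase 2 also satisfies JR.

Now condition on any error-free history. By Lemmas 1 and 3, with probability at least $1/2$ the next round makes an error, returns a committee, or enlarges $F$. By a Chernoff bound, the probability of finishing all rounds with no error, no return and $|F|<k$ is at most $\delta/2$. This proves correctness.

Each round consults $\widetilde O(k^6)$ voters in Step 1 of Algorithm 2, and $\widetilde O(k^3+mk/t)$ voters in its sweeps and its audit. There are $O(k+\iota)$ rounds, which gives the stated total. Every step takes polynomial time. ∎

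## 4 Extension to Complete Ballots

Now let $t=m$. One sample of $\widetilde O(k^3)$ ballots estimates all residual supports for a fixed committee. The difficulty is that the committee depends on the sample, and a union bound over committees loses a factor of $k$. We show that this loss can be avoided.

The PAV score $\mathbb E[H_{|A\cap W|}]$ is, up to sign, a discrete version of the log-barrier of Erez et al. (2024). Its increments are
$$\Delta(W,c)=\mathbb E\left[\frac{\mathbf 1\{c\in A\}}{|A\cap W|+1}\right],\qquad c\notin W.$$
These have the same form as the gradient coordinates that bound the variance in their analysis. Here a uniform bound on them yields proportionality. Indeed, $\Pr[c\in A,\ |A\cap W|<\ell]\le\ell\,\Delta(W,c)$, so
$$\Delta(W,c)<1/k\quad\text{for all }c\notin W\tag{2}$$
implies EJR+. Condition (2) is also the certificate used by Halpern et al. (2023).

**Theorem 3.** *(a) Given ballots $A_1,\dots,A_n$, draw a committee $W$ of size $k$ with probability proportional to*
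$$\exp\Big(\beta\sum_{i=1}^nH_{|A_i\cap W|}\Big),\qquad\beta=\frac1{16kH_k}.$$
*If $n\ge Ck^3\ln k\,\ln(m/\delta)$, then $W$ satisfies (2), and hence EJR+, with probability at least $1-\delta$.*

*(b) There is a polynomial-time rule that satisfies EJR+ with probability at least $1-\delta$ from $O(k^3\log(k/\delta)\log(m/\delta))$ ballots.*

**Theorem 4.** *Let $k$ exceed an absolute constant and let $m\ge8k^2$. An algorithm that returns a JR committee with probability at least $9/10$ for every $\mathcal D$ needs $\Omega(k^3\log m/\log^2k)$ complete ballots.*

For constant $\delta$, these bounds differ by $O(\log^3k)$, however large $m$ is. We prove Theorem 3(b) in Appendix C and Theorem 4 in Appendix B.

Call a randomized rule *$(\alpha,\eta)$-stable* if $\Pr_S[E]\le e^\alpha\Pr_{S'}[E]+\eta$ for every set $E$ of outputs and all samples $S,S'$ that differ in one ballot. Write $Pf$ for the mean of $f$ under $\mathcal D$ and $\hat Pf$ for its sample mean. The following lemma is standard (Dwork et al., 2015; Bassily et al., 2016), and we recall its proof in Appendix C.

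**Lemma 4.** *Let $f$ be a $[0,1]$-valued function on ballots, determined by $\mathcal D$ and by the output of an $(\alpha,\eta)$-stable rule. Then*
$$\mathbb E[\hat Pf]\le e^\alpha\,\mathbb E[Pf]+\eta\qquad\text{and}\qquad\mathbb E[Pf]\le e^\alpha\,\mathbb E[\hat Pf]+\eta.$$

**Proof of Theorem 3(a).** Put $\gamma=\frac1k-\frac1{k+1}$. Replacing one ballot changes each exponent by at most $\beta H_k$. The rule is therefore $(\alpha,0)$-stable with $\alpha=2\beta H_k=1/(8k)$.

Call a committee *improvable* if one swap raises its average score on the sample by more than $\gamma/4$. Map each improvable committee to the result of such a swap. The image is more likely by a factor of at least $e^{\beta n\gamma/4}$, and each committee has at most $km$ preimages. So $W$ is improvable with probability at most $km\,e^{-\beta n\gamma/4}$.

Let $q$ be the probability that (2) fails. When it fails, choose $c\notin W$ with $\Delta(W,c)\ge1/k$ by a fixed rule. For $d\in W+c$, define
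$$f_d(A)=\frac{\mathbf 1\{d\in A\}}{|A\cap(W+c)|},$$
with $0/0=0$. These $k+1$ functions sum to at most one, so some $d$ has $Pf_d\le1/(k+1)$. Since $Pf_c=\Delta(W,c)\ge1/k$, we have $d\ne c$. Set $f=f_c$ and $f'=f_d$. When (2) holds, set $f=f'=0$.

Replacing $d$ by $c$ changes the average score on the sample by $\hat Pf-\hat Pf'$, which is at most one. Consequently
$$\mathbb E[\hat Pf-\hat Pf']\le q\gamma/4+km\,e^{-\beta n\gamma/4}.$$
On the other hand, Lemma 4 gives
$$\mathbb E[\hat Pf-\hat Pf']\ge q\Big(\frac{e^{-\alpha}}k-\frac{e^\alpha}{k+1}\Big)\ge q\Big(\gamma-\frac{4\alpha}{k+1}\Big)=\frac{q\gamma}2 .$$
Thus $q\le(4km/\gamma)\,e^{-\beta n\gamma/4}$, which is at most $\delta$ for the stated $n$. ∎

## A Proofs for Section 3

**Proof of Lemma 1.** The estimates $\tilde r(z)$ average variables that are bounded by $k$ and have variance at most $3k/2$. So $O(k^3\iota)$ voters suffice for them. A reference flagged at this point has $r(z\mid W)\ge1-\varepsilon$. If none is flagged, then $r(z\mid W)<1$ for all $z\in Z$.

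Fix $c$ and $z$, and let $\sigma=\mathbb E|\xi_{c,z}|$. Then $\mathbb E[\xi_{c,z}^2]=k\sigma$, and
$$\sigma=2r(c\mid W+z)+r(z\mid W)-r(c\mid W)\le2r(c\mid W+z)+g(c\mid W).\tag{3}$$

Whether a voter is shown $c$ depends only on earlier responses, so the voters shown $c$ have i.i.d. ballots. After $n$ of them, let $\bar\xi$ and $\hat\sigma$ be the averages of $\xi_{c,z}$ and $|\xi_{c,z}|$, and put $u=k\iota/n$. Bernstein's inequality gives
$$|\bar\xi-\mathbb E\xi_{c,z}|\le C(\sqrt{\sigma u}+u),\qquad\sigma/2-Cu\le\hat\sigma\le2\sigma+Cu.$$
We count a failure of these bounds as an error. The audit uses the interval with center $\tilde r(z)+\bar\xi$ and radius $\varepsilon/8+C'(\sqrt{\hat\sigma u}+u)$. For a suitable constant $C'$, it contains $r(c\mid W)$ and has length at most $\varepsilon/4+O(\sqrt{\sigma u}+u)$. All decisions are therefore correct.

An interval shorter than $g(c\mid W)$ forces a decision. If $g(c\mid W)=1-r(c\mid W)$, the interval lies below $1$. If $g(c\mid W)=\varepsilon$, it lies below $1$ or above $1-\varepsilon$. Applying (3) to the best reference, we see that $c$ is decided after $n_c=O(k\iota\,\kappa(c))$ responses.

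Each voter is shown either $t-3k\ge t/4$ undecided candidates or all of them. The number of voters is thus at most $(4/t)\sum_cn_c+\max_cn_c$. The claim follows because $\kappa(c)=O(k^2)$ for every $c$. ∎

**Proof of Lemma 2.** Let $a(c\mid B_s)$ be the probability that $c$ is accepted once it is drawn, including the randomness of its estimate. With probability at least $1-\varepsilon^2$ the estimate has error at most $\varepsilon/2$, and then the estimated gap is within a factor of two of the true gap. All gaps, true or estimated, lie in $[\varepsilon,1]$. Hence $a(c\mid B_s)\ge\varepsilon^2$, and
$$\frac{\varepsilon^2}{5\,g(c\mid B_s)^2}\le a(c\mid B_s)\le\frac{5\,\varepsilon^2}{g(c\mid B_s)^2}.\tag{4}$$
The expected number of draws needed for $j$ acceptances is at most $k/\varepsilon^2=16k^3$. So the algorithm gives up with probability at most $1/10$.

*Part (a).* Let $G=\sum_ig_i^2/(\varepsilon^2s_i)$, summed over the acceptances that occur. By (4), draw $s$ contributes at most $5/s$ to $\mathbb E[G]$. Thus $G\le50H_M$ with probability at least $9/10$.

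The choice of $i^\star$ gives $s_i\le s_{i^\star}N/(j-i+1)$, and therefore $\sum_is_i\le H_ks_{i^\star}N$. By the Cauchy–Schwarz inequality,
$$D^2\le\Big(\sum_i\frac{g_i^2}{s_i}\Big)\Big(\sum_is_i\Big)\le G\,H_k\,\tau N\le C\tau N\ln^2k .$$

*Part (b).* Fix a ballot $A$. Given the past, draw $s$ accepts a member of $A$ with probability $h_s=\frac1m\sum_{c\in A}a(c\mid B_s)$. Let
$$\Lambda(A)=\sum_sh_s\,\mathbf 1\{A\in U(B_s)\},$$
summed over the draws performed. Since $(1-h)e^h\le1$, the process
$$\mathbf 1\{A\in U(B_{s+1})\}\exp(h_1+\dots+h_s)$$
is a nonnegative supermartingale with initial value at most one. By Ville's maximal inequality, it ever exceeds $e^x$ with probability at most $e^{-x}$. The last nonzero term of $\Lambda(A)$ is at most one, so $\Pr[\Lambda(A)>1+x]\le e^{-x}$.

Take $x=\ln(k/\varepsilon^2)$, and let $E_0=\{A:\Lambda(A)>1+x\}$. Then $\mathbb E[\mu(E_0)]\le\varepsilon^2$, so $\mu(E_0)\le10\varepsilon^2$ with probability at least $9/10$.

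Define $p(A)=\frac1m\sum_{c\in A}g(c\mid B)^{-2}$, which is at most $\varepsilon^{-2}$. For $s\le s_{i^\star}$ we have $B_s\subseteq B$, so (4) gives $h_s\ge\varepsilon^2p(A)/5$. Every $A\in U(B)$ therefore satisfies $\Lambda(A)\ge\tau p(A)/5$. For $E\subseteq U(B)$, splitting $E$ according to $E_0$ gives
$$\frac1m\sum_c\frac{\mu(V_c\cap E)}{g(c\mid B)^2}=\int_Ep\,d\mu\le\frac{5(1+x)\mu(E)}\tau+\frac{\mu(E_0)}{\varepsilon^2}.$$
This proves (b). The three failure probabilities sum to at most $3/10$. ∎

**Proof of Lemma 3.** Condition on Steps 1–3 of Algorithm 2. Assume that the conclusions of Lemma 2 hold and that the sweep is correct. Let $T^+=T\cup\{e_1,\dots,e_X\}$ and $\omega=\mu(U(T))$. When $c_i$ is accepted, it newly covers mass between $1-g_i$ and $3/2$. Each $e_i$ newly covers mass at least $1/2$. With (1), this gives
$$\omega\le\tfrac14+D,\qquad\mu(U(B))\le\omega+\tfrac32N,\qquad X\le2\omega.\tag{5}$$
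In Step 4, each position is removed with probability $\rho=X/(N+X)\le\min\{1,2\omega/N\}$. Any two given positions are both removed with probability at most $\rho^2$.

*The cost of one candidate.* Fix $c$, and write $g_B=g(c\mid B)$, so that $g_B\le g(c\mid W)$. Assign each ballot in $V_c\cap U(B)$ to the first position of the list whose entry it approves. Let $y_i$ be the mass assigned to position $i\ge1$, and let $y_0=r(c\mid T^+)$ be the unassigned mass. Then $y_0\le3/4$, and $R=\sum_{i\ge1}y_i$ satisfies $R\le r(c\mid B)\le3/2$.

Let $I$ be the set of removed positions, and put
$$Y=\sum_{i\in I}y_i,\qquad Y_2=\sum_{i,i'\in I,\ i\ne i'}y_iy_{i'}.$$
A ballot assigned to a surviving position is covered by $W$, so $r(c\mid W)\le y_0+Y$.

If $r(c\mid W)\le7/8$, the dummy reference gives $\kappa(c)\le72$. Otherwise $Y>1/8$. In that case let $z$ be the entry at the removed position with the largest $y_i$. Then $r(c\mid W+z)\le y_0+Y-\max_{i\in I}y_i$. Also,
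$$Y\big(Y-\max_{i\in I}y_i\big)\le Y^2-\sum_{i\in I}y_i^2=Y_2.$$
Multiplying the cost by $8Y>1$, we find that in both cases
$$\kappa(c)\le72+\frac{8Y}{g_B}+\frac{8(y_0Y+Y_2)}{g_B^2}.$$
We have $\mathbb E[Y]=\rho R$ and $\mathbb E[Y_2]\le\rho^2R^2$. Using $x\le1+x^2$ for $x=\rho R/g_B$, and then $R\le3/2$, we obtain
$$\mathbb E[\kappa(c)]\le80+12\rho\,\frac{r(c\mid T^+)}{g_B^2}+24\rho^2\,\frac{r(c\mid B)}{g_B^2}.\tag{6}$$

*Averaging over candidates.* If $X=0$, then $\rho=0$ and the right side of (6) is $80$. If $X\ge1$, then (5) gives $\omega\ge1/2$, and hence $\omega\le2D$. Moreover,
$$\rho\,\mu(U(T^+))\le\frac{2\omega^2}N,\qquad\rho^2\mu(U(B))\le\rho\omega+\tfrac32\rho^2N\le\frac{8\omega^2}N .$$
Average (6) over $c$, and apply Lemma 2(b) with $E=U(T^+)$ and with $E=U(B)$. Then Lemma 2(a) gives
$$\mathbb E\Big[\frac1m\sum_c\kappa(c)\Big]=O\Big(1+\frac{D^2\ln k}{\tau N}\Big)=O(\ln^3k).$$
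By Markov's inequality, the average cost exceeds ten times this bound with probability at most $1/10$. Together with Lemma 2, the total failure probability is at most $4/10$. ∎

## B Proofs of the Lower Bounds

**Proof of Theorem 2.** Form $k+1$ parties of $q=\lfloor m/(k+1)\rfloor\ge2^{13}$ candidates each. Nobody approves the leftover candidates. Independently in each party, choose a uniformly random member as its *star*. Let $\eta=1/(k+1)$. There are two kinds of voters:

- With probability $1-\eta$, a voter is *loyal* and approves exactly the members of one uniformly random party.
- With probability $\eta$, a voter is *unaffiliated* and approves each star independently with probability $4/k$, and no one else.

*A JR committee contains more than $k/8$ stars.* Suppose $W$ contains at most $k/8$ stars. Some party has no member in $W$. The uncovered supporters of its star have probability at least
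$$\frac{1-\eta}{k+1}+\eta\cdot\frac4k\Big(1-\frac4k\cdot\frac k8\Big)\ge\frac1{k+1}+\frac\eta k=\frac1k.$$
So $W$ violates JR.

*Stars are hard to find.* Suppose the algorithm consults at most $n\le qk^3/(2^{14}t)$ voters. Put $b=qk^2/256$. Call a party *light* if its members appear in queries at most $b$ times in total and at most $64$ of them are elected. At most $nt/b+k/64\le k/32$ parties are not light.

Fix a party. Couple the run with a modified run in which unaffiliated voters never approve this party's star. The modified run is independent of the star's identity. The two runs agree until the star is shown to an unaffiliated voter who approves it in the real run.

Suppose the party is light and its star is elected in the real run. Then one of the following events occurs:

- The runs separate at a query by which the party has made at most $b$ appearances. A union bound along the modified run bounds the probability by $(b/q)\cdot4\eta/k$.
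- The modified run elects at most $64$ members of the party, and the star is among them. This has probability at most $64/q$.

Summing over the parties, the expected number of elected stars is at most
$$\frac k{32}+\frac{4b}{qk}+\frac{64(k+1)}q\le\frac k{16}.$$
By Markov's inequality, the algorithm succeeds with probability at most $1/2$ on average over the stars. Hence it does so for some fixed choice of stars. Finally, $qk^3/t=\Omega(mk^2/t)$. ∎

**Proof of Theorem 4.** Let $s$ be the largest even integer with $(e(k+2))^s\le m$. For large $k$ we have $s\ge2$ and $s=\Omega(\log m/\log k)$. Take $L=s(k+2)$ voter types. For each set of $s$ types, create a candidate approved by exactly those types. This uses $\binom Ls\le m$ candidates, and nobody approves the rest.

Pair up the types. Independently in each pair, give one type the sign $x_a=+1$ and the other the sign $x_a=-1$, uniformly at random. Type $a$ has probability $(1+\zeta x_a)/L$, where $\zeta=4/k$. We let the algorithm see the type of every sampled voter.

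*A JR committee identifies negative types.* Any committee leaves at least $2s$ types uncovered. Let $S$ be the first $2s$ of them. If JR holds, every $s$-element subset of $S$ has probability below $1/k$, which means that its signs sum to less than $s/2$. In particular, the $s$ largest signs in $S$ include a negative one, so the other $s$ are all negative. Thus $-\sum_{a\in S}x_a>s/2$.

In every case $-\sum_{a\in S}x_a\ge-2s$. Success with probability $9/10$ therefore implies
$$\mathbb E\Big[-\sum_{a\in S}x_a\Big]\ge\frac9{10}\cdot\frac s2-\frac{2s}{10}=\frac s4.\tag{7}$$

*A small sample cannot identify them.* Suppose there are $n$ ballots, and put $\nu=n/L$. Let $d_a$ be the number of ballots of type $a$ minus the number of its partner's type. The likelihood factorizes over the pairs, so for $\zeta\le1/2$,
$$\big|\mathbb E[x_a\mid\text{sample}]\big|=\tanh\big(|d_a|\operatorname{artanh}\zeta\big)\le2\zeta|d_a|.$$

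Given the signs, $d_a$ is a sum of $n$ independent variables in $\{-1,0,1\}$, each with mean $\pm2\zeta/L$ and second moment $2/L$. For $p=\ln k$, integrating Bernstein's tail bound gives $(\mathbb E|d_a|^p)^{1/p}\le C(\zeta\nu+\sqrt{p\nu}+p)$. By the inequalities of Hölder and Jensen,
$$\mathbb E\sum_{a\in S}|d_a|\le(2s)^{1-1/p}\Big(\sum_a\mathbb E|d_a|^p\Big)^{1/p}\le2s\cdot e\cdot C(\zeta\nu+\sqrt{p\nu}+p),$$
where we used $(L/2s)^{1/p}\le e$.

The left side of (7) is thus $O\big(s(\zeta^2\nu+\zeta\sqrt{p\nu}+\zeta p)\big)$. If $\nu\le c_0k^2/\ln k$ for a small enough constant $c_0$, and $k$ is large enough, this is below $s/4$. Hence $n\ge c_0Lk^2/\ln k=\Omega(k^3\log m/\log^2k)$. ∎

## C Proofs for Section 4

**Proof of Lemma 4.** Replace $A_i$ by an independent ballot, and let $f^{(i)}$ be the function obtained by running the rule on the new sample. Conditionally on both samples, stability gives
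$$\Pr[f(A_i)>u]\le e^\alpha\Pr[f^{(i)}(A_i)>u]+\eta,$$
and the same holds with $f$ and $f^{(i)}$ exchanged. The function $f^{(i)}$ is independent of $A_i$ and is distributed like $f$, so $\mathbb E[f^{(i)}(A_i)]=\mathbb E[Pf]$. Integrate over $u\in[0,1]$, take expectations, and average over $i$. ∎

**Proof of Theorem 3(b).** Set
$$\gamma=\frac1{k(k+1)},\qquad\theta=\frac1{k+1}+\frac\gamma2,\qquad\eta=\frac{\delta\gamma}{80},\qquad\alpha=\frac1{32k},\qquad\beta=\frac\alpha{5+4\ln(1/\eta)}.$$
Draw $n=\lceil4\ln(km/\eta)/(\beta\gamma)\rceil$ ballots, which is the claimed number.

Start from $W=\emptyset$. For $\ell=k,k-1,\dots,1$, pass once over the candidates $c\notin W$. At step $s$ of this process, let
$$x_s(A)=\tfrac1\ell\,\mathbf 1\{c\in A,\ |A\cap W|<\ell\}.$$
Elect $c$ with probability $1/(1+e^{-y})$, where $y=\beta\big(\sum_ix_s(A_i)-n\theta\big)$. Let $z_s\in\{0,1\}$ record the decision.

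*Each ballot pays at most one.* For every $A$ and every sequence of decisions,
$$\sum_sz_sx_s(A)\le1.\tag{8}$$
To see this, suppose the last nonzero term occurs at level $\ell$. Then $A$ approved fewer than $\ell$ earlier winners. So there are at most $\ell$ nonzero terms, and each is at most $1/\ell$.

*The decisions are stable.* Fix $n-1$ ballots and a further ballot $A$. Let $\mathbb P$ and $\mathbb P_A$ be the laws of the decision sequence without and with $A$, both using the threshold $n\theta$. Let $p_s$ be the conditional probability of election at step $s$ under $\mathbb P$. Then
$$\frac{\mathbb P_A(z)}{\mathbb P(z)}=\prod_s\frac{e^{\beta z_sx_s(A)}}{1+p_s(e^{\beta x_s(A)}-1)}.$$
By (8), this ratio is at most $e^\beta$. It is also at least $\exp\big(-2\beta\sum_sp_sx_s(A)\big)$.

Since $1-e^{-x}\ge x/2$ on $[0,1]$, the process $\exp\big(\sum_s(p_s/2-z_s)x_s(A)\big)$ is a supermartingale under $\mathbb P$. By (8) and Markov's inequality, $\sum_sp_sx_s(A)\le2+2\ln(1/\eta)$ except with probability $\eta$. For any two ballots $A,A'$ and any event $E$, it follows that
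$$\mathbb P_{A'}(E)\le e^\beta\,\mathbb P(E)\le e^\alpha\,\mathbb P_A(E)+3\eta .$$
So the decision sequence is $(\alpha,3\eta)$-stable.

*The decisions are correct.* There are at most $km$ steps. Except with probability $km\,e^{-\beta n\gamma/4}\le\eta$, every election has $\hat Px_s\ge\frac1{k+1}+\frac\gamma4$ and every rejection has $\hat Px_s\le\frac1k-\frac\gamma4$.

Let $q_1$ be the probability that some election has $Px_s\le1/(k+1)$. Apply Lemma 4 to the first such $x_s$, or to the zero function if there is none. This gives
$$q_1\Big(\frac1{k+1}+\frac\gamma4\Big)-\eta\le\frac{e^\alpha q_1}{k+1}+3\eta.$$
Let $q_2$ be the probability that some rejection has $Px_s\ge1/k$. In the same way,
$$\frac{q_2}k\le e^\alpha\Big(q_2\Big(\frac1k-\frac\gamma4\Big)+\eta\Big)+3\eta.$$
Since $(e^\alpha-1)/k\le\gamma/8$, both $q_1$ and $q_2$ are at most $40\eta/\gamma=\delta/2$.

Suppose neither event occurs. Every election then has $Px_s>1/(k+1)$, and these values sum to at most one by (8). Thus $|W|\le k$. Every $c\notin W$ was rejected at each level $\ell$ with $Px_s<1/k$, and the committee only grew afterwards. Therefore $\Pr[c\in A,\ |A\cap W|<\ell]<\ell/k$ for all $\ell$, which is EJR+. ∎
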